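# The Limits of Sampling from One Set of XOR Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study samplers that add a fixed number of dense random XOR constraints to a formula, list the surviving solutions with a SAT solver, and then output one of them or start over. Suppose the number of solutions is large and known within a factor of two. If the choice depends only on *how many* solutions survive, then bias $\varepsilon$ on all such formulas takes $2^{\Theta(\sqrt{\log(1/\varepsilon)})}$ expected solver calls per sample. The same bound governs any cap on the number of survivors, whatever the selection rule, if the success probability is to be constant. Without these two restrictions the barrier disappears. Drawing a random point from the affine hull of the survivors, and keeping it if it is a solution, is exactly uniform and takes at most four expected calls. A second exactly uniform rule fails with probability $O(1/\lambda)$ when $\lambda$ solutions are expected to survive, and this order is optimal.

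## 1 Introduction

We show how uniform a sample can be when it is drawn from the survivors of one set of random parity (XOR) constraints. This way of sampling was proposed by Gomes, Sabharwal, and Selman [1], building on Valiant and Vazirani [2]. Their `XORSample` waits for a unique survivor, and their analysis gives bias $\varepsilon$ with $O(1/\varepsilon)$ iterations. Their `XORSample'` counts the survivors and picks one uniformly. With $\lambda$ expected survivors, it gives each solution at least a $1-O(\lambda^{-1/3})$ fraction of its fair share. They also exhibit a five-solution formula on which neither algorithm is exactly uniform.

Almost-uniform generation with an NP oracle goes back to Jerrum, Valiant, and Vazirani [3]. Bellare, Goldreich, and Petrank [4] obtained exact uniformity, using $n$-wise independent hash functions, whereas XORs are only 3-wise independent. Later XOR-based samplers [5, 6, 7] list survivors up to a cap and tolerate some bias. The best published dependence on $\varepsilon$ that we know for samplers of this kind is due to Delannoy and Meel [8], who use $O(1/\varepsilon+\log n\log(1/\varepsilon))$ calls, including those spent estimating the number of solutions. We know of no earlier lower bound in terms of $\varepsilon$.

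Our first result is such a bound. It applies to every rule that looks only at the number of survivors, and to every rule that discards large sets of survivors. The hard instances extend the five-solution example of [1], which is an affine subspace plus one outside point. Chen, Huang, Li, and Wang [10] used that configuration to show that affine hashing is not min-wise independent. The new difficulty is that a rule may be designed so that its errors on different numbers of survivors cancel. An interpolation argument limits this cancellation. The bound is tight up to the constant in the exponent, by a tail estimate of Bshouty [9].

Is limited independence then an obstacle to exact sampling? It is not. One more XOR splits the survivors into two halves. Seen from any surviving solution, the *other* half is distributed like a random one of the remaining buckets. This symmetry lets us weight the survivors so that all solutions have exactly the same output probability. In the simplest case, the weight $1/(\text{number of survivors})$ of `XORSample'` becomes $1/(\text{size of their affine hull})$.

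All our results concern dense XORs, the case $q=1/2$ analyzed in [1]. The lower bound does not cover algorithms that vary the number of XORs, combine several sets of survivors, or rewrite the formula.

## 2 Preliminaries

We identify a formula on $n$ variables with its nonempty solution set $S\subseteq\mathbb F_2^n$, and place no bound on its length. Logarithms are to base 2. A *flat* is an affine subspace, and $\mathrm{aff}(C)$ is the smallest flat containing $C$.

A set of $s\ge1$ random XORs is a system $A\sigma=b$ with $A\in\mathbb F_2^{s\times n}$ and $b\in\mathbb F_2^s$ uniform. The survivors form the *cell* $C=\{\sigma\in S:A\sigma=b\}$. Its size has mean $\lambda=|S|2^{-s}$ and, by pairwise independence, variance at most $\lambda$.

A *rule* gives weights $w(\sigma,C)\ge0$ to the points $\sigma\in C$, with sum at most 1. An iteration outputs $\sigma$ with probability $w(\sigma,C)$ and otherwise fails. For each $A$, a solution survives with probability $2^{-s}$. So one iteration outputs $\sigma$ with probability

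$$p(\sigma)=2^{-s}\,\mathbb E_A\,w(\sigma,C_\sigma),\qquad C_\sigma=S\cap(\sigma+\ker A).\tag{1}$$

The *success probability* is $p=\sum_\sigma p(\sigma)$. The rule has *bias at most $\varepsilon$* on $S$ if $p(\sigma)\le(1+\varepsilon)p(\tau)$ for all $\sigma,\tau\in S$. Listing a cell takes $|C|+1$ solver calls, so the expected number of calls per sample is $(1+\lambda)/p$. We call this the *cost*.

A *counting rule* is one in which $w(\sigma,C)$ depends only on $|C|$. Both algorithms of [1] use counting rules. A rule is *$K$-capped*, for $K\ge1$, if it fails whenever $|C|>K$. It may treat smaller cells in any way.

Let $\mathcal S_k$ be the family of all $S$ with $2^k\le|S|\le2^{k+1}$. The rule and the number $s$ may depend on $n$, $k$, and $\varepsilon$. Finally, put

$$g_j=\prod_{i=0}^{j-1}(2^j-2^i),\qquad \psi(x)=\prod_{i\ge1}(1-x2^{-i}).$$

Then $\psi>1/4$ on $[0,1]$, $\;2^{j^2}/4<g_j\le2^{j^2}$, and $g_{j+1}=2^j(2^{j+1}-1)g_j$.

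## 3 Selecting among the survivors

We begin with the lower bound. We then give two algorithms that escape it, and finally show that it is nearly tight.

### 3.1 Selection using counts or caps: a lower bound

Large cells alone do not remove bias. Let $S=V\cup\{e\}$, where $V$ is a subspace of dimension $s+\alpha$ and $e\notin V$. As $s,\alpha\to\infty$, the restriction $A|_V$ has rank below $s$ with probability $\eta=(1+o(1))2^{-\alpha}$. In that case a surviving $e$ is alone with probability at least $1/2$. Otherwise it has exactly $2^\alpha$ companions. Hence `XORSample'` satisfies

$$|S|\,p(e)\ge2^\alpha\Big(\frac\eta2+\frac{1-\eta}{2^\alpha+1}\Big)=\frac32-o(1).$$

So the guarantee in Theorem 2 of [1] is necessarily one-sided. Our first theorem limits what other counting rules, and capped rules, can do.

**Theorem 1.** *Let $0<\varepsilon\le1/2$, $\ell=\log(1/\varepsilon)$, $k\ge3\ell$, and $n\ge2k+1$. Fix any $s$ and any rule with bias at most $\varepsilon$ on every $S\in\mathcal S_k$.*

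*(a) If it is a counting rule, its cost on some $S\in\mathcal S_k$ is at least $2^{\sqrt{2\ell/3}-10}$.*

*(b) If it is $K$-capped and succeeds with probability at least $p_0>0$ on every $S\in\mathcal S_k$, then $K\ge p_0^2\,2^{\sqrt{2\ell/3}-13}$.*

*Proof sketch.* The complete proof is in the Appendix. We compare a solution inside a subspace with one outside it. The difference of their output probabilities is a series whose $j$th term concerns cells that meet the subspace in about $2^j$ points.

Under either restriction, an efficient rule makes all terms beyond some index $r$ positive. The earlier terms could cancel them for any one subspace. We therefore use subspaces of $r+1$ different dimensions and take a divided difference. This removes the early terms and gives all later terms a common sign. What remains is too large for bias $\varepsilon$. $\square$

### 3.2 Selection using the affine hull: `HullSample`

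Our first algorithm uses the rule $w(\sigma,C)=1/|\mathrm{aff}(C)|$.

```
Params: a positive integer s
Input:  a formula F
Output: a solution of F, or Failure
begin
  C ← the solutions of F that satisfy s random XORs
  if C is empty then return Failure
  σ ← a uniformly random point of aff(C)
  if σ ∈ C then return σ else return Failure
end
```
**Algorithm 1:** `HullSample`

Its analysis rests on the following identity. For $a\in\mathbb F_2^n$ and $\sigma\in C$, let $m_a(\sigma)$ count the $\tau\in C$ with $a\cdot\tau=a\cdot\sigma$. Put $\beta=2^{-s-1}$. For a nonnegative function $\varphi$ on $\{0,1,2,\dots\}$ and uniform $a$, define

$$w_\varphi(\sigma,C)=\mathbb E_a\big[\beta\,\varphi(m_a(\sigma))+(1-\beta)\,\varphi(|C|-m_a(\sigma))\big].\tag{2}$$

**Lemma 1.** *Let $Y$ be the number of solutions that survive $s+1$ random XORs. For every $\sigma\in S$, we have $\mathbb E_A\,w_\varphi(\sigma,C_\sigma)=\mathbb E\,\varphi(Y)$.*

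*Proof.* Append the row $a$ to $A$ to obtain a uniform matrix $H$ with $s+1$ rows. For $z\in\mathbb F_2^{s+1}$, let $Y_z$ count the $\tau\in S$ with $H(\tau+\sigma)=z$. For uniform $z$, the vector $H\sigma+z$ is uniform and independent of $H$. Therefore
$$\mathbb E\varphi(Y)=\beta\sum_z\mathbb E\varphi(Y_z).$$

For invertible $G$, the matrix $GH$ has the same distribution as $H$. So all $Y_z$ with $z\ne0$ have the same distribution. With $z_1=(0,\dots,0,1)$, this gives
$$\mathbb E\varphi(Y)=\beta\,\mathbb E\varphi(Y_0)+(1-\beta)\,\mathbb E\varphi(Y_{z_1}).$$
In the cell $C_\sigma$ we have $Y_0=m_a(\sigma)$ and $Y_{z_1}=|C_\sigma|-m_a(\sigma)$. $\square$

**Theorem 2.** *For every $S$ and every $s$, `HullSample` outputs each solution with the same probability,*
$$p(\sigma)=2^{-s}\,\frac{\Pr[Y=0]}{1-2^{-s-1}}.$$
*It succeeds with probability at least $\lambda(1-\lambda/2)$. With $s=k+1$, its cost on every $S\in\mathcal S_k$ is at most 4.*

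*Proof.* Let $\varphi(0)=1/(1-\beta)$ and let $\varphi$ vanish elsewhere. Since $m_a(\sigma)\ge1$, the weight (2) is the probability that $\tau\mapsto a\cdot\tau$ is constant on $C$. This probability is $1/|\mathrm{aff}(C)|$. The formula for $p(\sigma)$ now follows from (1) and Lemma 1.

The bound on success follows from $\Pr[Y=0]\ge1-\mathbb EY=1-\lambda/2$. When $s=k+1$ we have $1/2\le\lambda\le1$, and on this interval $1+\lambda\le4\lambda(1-\lambda/2)$. $\square$

**Remark 1.** The hull can be found in at most $n+2$ solver calls, by repeatedly asking for a survivor outside the current hull. If $|S|$ is unknown, choosing $s$ uniformly from $\{1,\dots,n\}$ preserves exactness and succeeds with probability at least $3/(8n)$. Thus XORs suffice for the exact generation theorem of [4].

### 3.3 Selection using random splits: `SplitSample`

`XORSample'` is designed to succeed in a single iteration. We can keep this property together with exactness. For a parameter $L\ge2$, put
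$$\kappa=\frac1{1+4/L},\qquad\varphi(m)=\frac{\kappa}{2\max(m,L/4)}.$$
`SplitSample` lists the cell and selects from it with the weights $w_\varphi$.

**Theorem 3.** *The weights of `SplitSample` form a rule, which is exactly uniform for every $S$ and $s$. If $\lambda\ge L$, it fails with probability at most $5/L$. Conversely, if $S$ is a subcube with $\lambda\ge1$, every rule fails with probability at least $1/(4\lambda)$.*

*Proof.* We first check that the weights sum to at most 1. Suppose $a$ splits a cell of size $m\ge1$ into parts of sizes $m_0\ge m_1$. Summed over the cell, the bracket in (2) equals
$$Z_a=m_0\varphi(m_0)+m_1\varphi(m_1)+(1-\beta)(m_0-m_1)\big(\varphi(m_1)-\varphi(m_0)\big).$$
The first two terms total at most $\kappa$. Since $m_0\ge m/2$,
$$0\le\varphi(m_1)-\varphi(m_0)\le\frac{4\kappa(m_0-m_1)}{mL}.$$
Also $\mathbb E_a(m_0-m_1)^2=\sum_{\tau,\tau'\in C}\mathbb E_a(-1)^{a\cdot(\tau+\tau')}=m$. Hence $\mathbb E_aZ_a\le\kappa(1+4/L)=1$.

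Lemma 1 gives exact uniformity and $p=\lambda\,\mathbb E\varphi(Y)$. The variable $Y$ has mean $\nu=\lambda/2$ and variance at most $\nu$. If $\lambda\ge L$, then
$$\max(Y,L/4)\le\max(Y,\nu/2)\le\frac{Y^2+\nu^2}{2\nu},$$
and the right side has mean at most $\nu+1/2$. By Jensen's inequality, $p\ge\kappa\lambda/(\lambda+1)\ge1-5/L$.

For the converse, let the subcube have dimension $d\ge s$. The columns of $A$ for its free variables have rank below $s$ with probability $1-\prod_{i=0}^{s-1}(1-2^{i-d})\ge1/(2\lambda)$. In that case the cell is empty with probability at least $1/2$. $\square$

With $L$ within a factor of two of $\lambda$, this replaces the one-sided guarantee of [1] by exact uniformity, and the failure bound $O(\lambda^{-1/3})$ by the optimal $O(1/\lambda)$.

**Remark 2.** The average over $a$ need not be computed. Huber [11] shows that, given $M>1$ and $0<\delta<1$, a coin of unknown heads probability $\rho\le(1-\delta)/M$ yields a coin of heads probability $M\rho$ in $O(M/\delta)$ expected flips.

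Take $M=1+2m/L$, which bounds every $Z_a$, and $\delta=1/L$. One random $a$ gives a coin with $\rho=(1-\delta)\mathbb E_aZ_a/M$. If Huber's coin shows tails, fail. Otherwise draw $a$ with probability proportional to $Z_a$, by rejection, and draw $\sigma$ in proportion to its bracket in (2). This implements the rule $(1-1/L)w_\varphi$ with $O(m+L)$ expected draws of $a$. It is exactly uniform and fails with probability at most $6/L$ when $\lambda\ge L$.

### 3.4 Tightness of the lower bound

**Theorem 4.** *Let $0<\varepsilon\le1/2$, $\ell=\log(1/\varepsilon)$, $s=k+1$, and $K=2^r$ with $r=\lceil\sqrt{\ell+4}\,\rceil$. On $\mathcal S_k$, bias at most $\varepsilon$ is achieved by a counting rule of cost at most $4K$, and by a $K$-capped rule with success probability at least $3/16$.*

*Proof.* We use Bshouty's argument [9]. If $|C_\sigma|>K$, then $\ker A$ contains at least $2^r$ nonzero vectors of $S+\sigma$. These include at least $g_r$ ordered linearly independent $r$-tuples. The expected number of such tuples is at most $\lambda^r\le1$. So $\Pr[|C_\sigma|>K]\le\delta$, where $\delta=1/g_r\le\varepsilon/4\le1/8$.

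For the counting rule, use weight $1/K$ when $|C|\le K$ and 0 otherwise, as in the rejection step of [4, 7]. Then $2^sp(\sigma)$ lies in $[(1-\delta)/K,\,1/K]$. The bias is at most $\varepsilon$, and the cost is at most $3K/(1-\delta)\le4K$.

For the capped rule, run `HullSample` but fail when $|C|>K$. By Theorem 2, every $2^sp(\sigma)$ lies in $[c-\delta,c]$ for a common $c\ge1/2$. The bias is at most $8\delta/3\le\varepsilon$, and $p\ge3\lambda/8\ge3/16$. $\square$

Theorems 1 and 4 place the coefficient of $\sqrt{\log(1/\varepsilon)}$ in the exponent between $\sqrt{2/3}\approx0.816$ and 1. We have not determined it exactly.

## 4 Validation on a small instance

We report no experiments, but the counterexample in [1] allows an exact check. Its solutions are a plane in $\mathbb F_2^3$ and one outside point, and $s=2$. The table gives the counts from [1] of how many of the 256 systems put a given solution in a cell of each size. The only cell of size four is the plane.

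| Cell size | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Point of the plane | 18 | 33 | 9 | 3 | 1 |
| Outside point | 21 | 24 | 18 | 0 | 1 |
| Hull size | 1 | 2 | 4 | 4 | 8 |

Dividing the counts by the cell sizes, as `XORSample'` does, gives the unequal totals $38.45$ and $39.2$. Dividing by the hull sizes gives
$$18+\tfrac{33}2+\tfrac94+\tfrac34+\tfrac18\;=\;21+\tfrac{24}2+\tfrac{18}4+\tfrac18\;=\;\tfrac{301}8.$$
So every solution has probability $301/2048$. Inclusion–exclusion gives $\Pr[Y=0]=2107/4096$, and Theorem 2 then yields the same value.

## References

[1] C. P. Gomes, A. Sabharwal, and B. Selman. Near-uniform sampling of combinatorial spaces using XOR constraints. In *NIPS*, pages 481–488, 2006.

[2] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Comput. Sci.*, 47:85–93, 1986.

[3] M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Comput. Sci.*, 43:169–188, 1986.

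[4] M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Inf. Comput.*, 163(2):510–526, 2000.

[5] S. Chakraborty, K. S. Meel, and M. Y. Vardi. A scalable and nearly uniform generator of SAT witnesses. In *CAV*, 2013.

[6] S. Chakraborty, K. S. Meel, and M. Y. Vardi. Balancing scalability and uniformity in SAT witness generator. In *DAC*, 2014.

[7] S. Ermon, C. P. Gomes, A. Sabharwal, and B. Selman. Embed and project: Discrete sampling with universal hashing. In *NIPS*, 2013.

[8] R. Delannoy and K. S. Meel. On almost-uniform generation of SAT solutions: The power of 3-wise independent hashing. In *LICS*, 2022.

[9] N. H. Bshouty. A note on second-order expected maximum-load bounds for binary linear hashing. arXiv:2605.18335, 2026.

[10] X. Chen, S. Huang, X. Li, and H. Wang. Bounded independence for $k$-min-wise hashing: Tight bounds and limitations of structured hashing. arXiv:2607.27157, 2026.

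[11] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 25(4):577–591, 2016.

## Appendix: Complete Proof of Theorem 1

We work under the hypotheses of the theorem. We may assume that $w(G\sigma,GC)=w(\sigma,C)$ for every invertible affine map $G$. Counting rules already have this property. A capped rule can be replaced by its average over $G$. The new output probability of $\sigma$ on $S$ is the average of the old output probabilities of $G\sigma$ on $GS$. So the cap, the bias bound, and the bound $p_0$ are preserved.

Choose independent coordinate subspaces $W,\langle e\rangle,U,\langle e'\rangle$ of dimensions $k-1,1,k,1$. Put $W^+=W\oplus\langle e\rangle$ and $B=e'+U$. The set $B$ is padding that keeps our instances in $\mathcal S_k$. For $T\subseteq W^+\setminus\{0\}$, define
$$u(T)=\mathbb E_A\,w\big(0,\ \{0\}\cup T\cup(B\cap\ker A)\big),\qquad u_0=u(\emptyset).$$
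The function $u$ is invariant under invertible linear maps of $W^+$.

A *$\theta$-subset* of a set keeps each element independently with probability $\theta$. For $0\le j<k$, define:

- $I_j(\theta)$, the mean of $u$ on a $\theta$-subset of the nonzero vectors of a $j$-dimensional subspace of $W^+$;
- $O_j(\theta)$, the mean of $u$ on a $\theta$-subset of a $j$-dimensional flat in $W^+$ that misses 0.

By invariance, the choice of subspace or flat does not matter. Note that $I_0=u_0$. Set $I_j=O_j=0$ for $j\ge k$, and put
$$E_j(\theta)=u_0-I_{j+1}+(2^{j+1}-1)(O_j-I_j),\qquad c_j(x)=\frac{x^{j+1}\psi(x2^{-j})}{g_{j+1}}.$$
Since $|E_j|\le2^{j+1}$, all series below converge absolutely.

**Lemma 2.** *Let $d$ be an integer with $\ell\le d\le\min(s,k-1)$, and let $x=2^{d-s}$. For every $\theta\in[0,1]$, we have $\big|\sum_{j\ge0}c_j(x)E_j(\theta)\big|\le8\varepsilon$.*

*Proof.* Let $V\subseteq W$ be a subspace of dimension $d$, and let $R$ be a $\theta$-subset of $V$. The set $S=B\cup R\cup\{0,e\}$ always belongs to $\mathcal S_k$. The numbers $2^sp(0)$ and $2^sp(e)$ lie in $[0,1]$, so the bias bound makes them differ by at most $\varepsilon$.

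In (1), replace $S$ by $B\cup R\cup\{0\}$ when $\sigma=0$, and by $B\cup R\cup\{e\}$ when $\sigma=e$. This changes a cell only if $Ae=0$, which has probability $2^{-s}\le\varepsilon$.

The restrictions of $A$ to $W^+$ and to $U\oplus\langle e'\rangle$ are independent. Averaged over $R$, the first modified expectation is therefore
$$\mathrm{In}=\mathbb E\,u\big((R\cap\ker A)\setminus\{0\}\big).$$
For the second, translate the cell by $e$. Then apply the linear involution $G$ that sends $e'$ to $e'+e$ and fixes the other basis vectors. It fixes $W^+$ pointwise and maps $(B+e)\cap\ker A$ to $B\cap\ker(AG)$. The matrix $AG$ is uniform and agrees with $A$ on $W^+$. So the second expectation is
$$\mathrm{Out}=\mathbb E\,u\big((R+e)\cap\ker A\big),$$
and $|\mathrm{In}-\mathrm{Out}|\le3\varepsilon$.

Let $P_j$ be the probability that $V\cap\ker A$ has dimension $j$. Given this event, $(V+e)\cap\ker A$ is nonempty exactly when $Ae\in A(V)$, which has probability $x2^{-j}$. It is then a $j$-dimensional flat missing 0. Hence $\mathrm{In}-\mathrm{Out}=\sum_jP_jD_j$, where
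$$D_j=I_j-x2^{-j}O_j-(1-x2^{-j})u_0\in[-1,1].$$

Summing over the possible $j$-dimensional kernels gives the classical formula
$$P_j=\frac{x^j}{g_j}\prod_{i=0}^{j-1}(1-2^{i-d})\prod_{i=j+1}^{d}(1-x2^{-i})\qquad(j\le d),$$
and $P_j=0$ for $j>d$. Put $\pi_j=x^j\psi(x2^{-j})/g_j$. For all $j$, we have $P_j\ge(1-2^{j-d})\pi_j$ and $\pi_j\ge(1-2^{-s})P_j$. Since $\sum_j2^j/g_j<4$,
$$\sum_j|P_j-\pi_j|\le4\cdot2^{-d}+2^{-s}\le5\varepsilon.$$
Thus $|\sum_j\pi_jD_j|\le8\varepsilon$.

Finally, write $D_j=(1-x2^{-j})(I_j-u_0)-x2^{-j}(O_j-I_j)$. The first part vanishes at $j=0$. Moreover,
$$\pi_{j+1}(1-x2^{-j-1})=c_j(x),\qquad\pi_j\,x2^{-j}=(2^{j+1}-1)c_j(x).$$
Shifting the index in the first part gives $\sum_j\pi_jD_j=-\sum_jc_j(x)E_j(\theta)$. $\square$

**Lemma 3.** *Let $r\ge1$ be an integer. Suppose $w$ is a counting rule, or is $K$-capped with $K<2^r$. There is a distribution on $\theta$ under which the means $\bar E_j$ of $E_j(\theta)$ satisfy $\bar E_j\ge u_0-7\cdot2^{-r}$ for all $j\ge r$.*

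*Proof.* For a capped rule, take $\theta=1$. When $j\ge r$, all cells in the definitions of $I_j$, $O_j$, and $I_{j+1}$ have more than $K$ points. So $E_j=u_0$.

For a counting rule, give $\theta$ the density $1/(\theta\ln2)$ on $[1/2,1]$. For $j\ge k$ we have $E_j=u_0$, so let $j<k$ and $M=2^j$. Here $u(T)=v(|T|)$ for a function with $0\le v(m)\le1/(m+1)$. Thus
$$O_j=\mathbb E\,v(\mathrm{Bin}(M,\theta)),\qquad I_j=\mathbb E\,v(X),\quad X\sim\mathrm{Bin}(M-1,\theta).$$
It follows that
$$O_j-I_j=\theta\,\mathbb E[v(X+1)-v(X)]=\frac\theta M\,\frac{dO_j}{d\theta}.$$

The bound $\mathbb E[1/(1+\mathrm{Bin}(N,\theta))]\le1/((N+1)\theta)$ gives $O_j(1/2)\le2/M$, and $I_{j+1}\le1/M$ on $[1/2,1]$. The mean of $O_j-I_j$ is therefore
$$\frac{O_j(1)-O_j(1/2)}{M\ln2}\ge-\frac2{M^2\ln2}.$$
Hence $\bar E_j\ge u_0-1/M-4/(M\ln2)\ge u_0-7/M$. $\square$

**Lemma 4.** *Let $r\ge1$ and $h\ge0$ be integers. Suppose $|\bar E_j|\le2^{j+1}$ for all $j$, and $\bar E_j\ge2^{-r}$ for $j\ge r$. If $|\sum_jc_j(x)\bar E_j|\le8\varepsilon$ at $x=2^{-h},\dots,2^{-h-r}$, then $\ell<\frac32(r+h+3)^2$.*

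*Proof.* Put $y=1/x$ and $Q_j(y)=\prod_{i=1}^j(y-2^{-i})$. Then $c_j(x)=x\psi(x)/(g_{j+1}Q_j(y))$. Define
$$f(y)=\sum_{j\ge0}\frac{\bar E_j}{g_{j+1}}\,\frac{Q_{r-1}(y)}{Q_j(y)}=\frac{y\,Q_{r-1}(y)}{\psi(x)}\sum_{j\ge0}c_j(x)\bar E_j.$$
At the points $y_m=2^{h+m}$, for $0\le m\le r$, we have $|f(y_m)|\le32\varepsilon y_m^r$. Consider the divided difference
$$\Delta f=\sum_{m=0}^r\frac{f(y_m)}{\prod_{i\ne m}(y_m-y_i)}.$$
Each denominator has absolute value at least $\psi(1)y_m^r$. So $|\Delta f|\le128(r+1)\varepsilon$.

Now apply $\Delta$ term by term. For $j<r$, the ratio $Q_{r-1}/Q_j$ is a polynomial of degree below $r$, and it contributes zero. For $j\ge r$, the ratio is $\prod_{i=r}^j(y-2^{-i})^{-1}$. By the product rule, its $r$th derivative has sign $(-1)^r$ on $y\ge1$. Its divided difference has the same sign, by the mean value theorem.

No cancellation is therefore possible, and the term $j=r$ alone gives
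$$|\Delta f|\ge\frac{\bar E_r}{g_{r+1}\prod_m(y_m-2^{-r})}\ge2^{-r-(r+1)^2-(r+1)h-r(r+1)/2}.$$
Comparing the two bounds and using $\log(r+1)\le r$,
$$\ell\le\tfrac32r^2+\tfrac92r+8+(r+1)h<\tfrac32(r+h+3)^2.\qquad\square$$

*Proof of Theorem 1.* Put
$$t=\lfloor\sqrt{2\ell/3}\rfloor-3,\qquad h=\max(0,s-k+1),\qquad r=t-h.$$
On $\mathcal S_k$ we have $\min(1,\lambda)\le2^{2-h}$. We claim that if $w$ is a counting rule, or is $K$-capped with $K<2^r$, then its cost on $S_0=B\cup\{0\}$ is at least $2^{t-6}$.

If $s<k-\ell$, the cost exceeds $\lambda>2^\ell$ and the claim holds. So assume $s\ge k-\ell$. We show that $u_0<2^{3-r}$.

This is trivial for $r\le0$. For $r\ge1$, suppose it fails. Lemma 3 then gives $\bar E_j\ge2^{-r}$ for all $j\ge r$. We have $s-h=\min(s,k-1)\ge2\ell$ and $r\le\ell$. So Lemma 2 applies to each of $d=s-h,\dots,s-h-r$, and we may average it over $\theta$. Lemma 4 now gives $\ell<\frac32(t+3)^2\le\ell$, a contradiction.

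On $S_0$ we have $p(0)=2^{-s}u_0$, so the bias bound gives $p\le2\lambda u_0<\lambda2^{4-r}$. The cost is at least $(1+1/\lambda)2^{r-4}\ge2^{h+r-6}=2^{t-6}$. This proves the claim. Since $t>\sqrt{2\ell/3}-4$, part (a) follows.

For part (b), first suppose $K\ge2^r$. Since $p_0\le\min(1,\lambda)\le2^{2-h}$, we get $K\ge p_02^{t-2}$, which suffices.

Otherwise the claim applies. If $\lambda>2K$ on $S_0$, Chebyshev's inequality gives $p_0\le\Pr[|C|\le K]\le4/\lambda$. So in all cases $\lambda\le4K/p_0$, and the cost on $S_0$ is at most $5K/p_0^2$. Hence
$$K\ge p_0^2\,2^{t-9}\ge p_0^2\,2^{\sqrt{2\ell/3}-13}.\qquad\square$$
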